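# Minimax Regret and Feedback Complexity of Distributed Personalized Optimization with Quadratic Users and a Drifting Optimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of learning in unconstrained personalized optimization over a network of $N$ agents. The objective is smooth and strongly convex in dimension $n\ge2$. It adds a time-varying engineering cost, known to all agents, to quadratic user costs observed through answers with Gaussian noise of variance $\sigma^2$. Regret is charged at the agents' own decisions. For large known horizons $T$ and unlimited feedback, we determine the minimax regret up to factors depending only on the condition number. It is $\sigma n\sqrt{NT}$ if the optimizer moves at bounded speed in a fixed ball. It is $\sigma n^{3/2}\sqrt{NT\log T}$ if only the speed is bounded, and then $\Theta(n^2\log T)$ answers per user are necessary and sufficient for this rate. If, in the latter case, each user gives only $\alpha n^2/2$ answers with $\alpha>1$, the optimal exponent of $T$ tends to $\min\{1,(\alpha+1)/(2\alpha-1)\}$ as $n\to\infty$.

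## 1 Introduction

A networked system that serves people has two kinds of costs. Engineering costs come from physical models and change with external data. The discomfort of the users must be learned by asking them, and people tolerate few questions.

Notarnicola, Simonetto, Farina and Notarstefano [1] formalize this situation as

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x;t)=\sum_{i=1}^N\big(V_i(x;t)+U_i(x)\big),\qquad t\in\mathbb N. \tag{1}
$$

Here $V_i$ is known and $U_i$ is an unknown convex quadratic. Agent $i$ implements a decision $x_{i,t}$ and may obtain a noisy value of $U_i(x_{i,t})$. Let $x_\star(t)$ and $f_\star(t)$ be the minimizer and the minimum. We use the agent-specific dynamic regret of [1], averaged over the agents:

$$
R_T=\frac1N\sum_{j=1}^N\sum_{t=1}^T\big(f(x_{j,t};t)-f_\star(t)\big). \tag{2}
$$

The algorithm of [1] combines gradient tracking with recursive least squares (RLS). Its regret bound has a tracking term, linear in $T$, and a learning term. The latter is $O(\sqrt T)$ when the regressors are stationary, ergodic and persistently exciting. The authors also argue that a parametric model lets the network carry on when a user stops answering after a few initial rounds.

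We ask how far these two benefits of the quadratic model extend, for any algorithm and without excitation. To isolate learning, we give the current engineering cost to all agents. The answer depends on the radius $D$ of the region in which the optimizer moves, through the threshold

$$
\bar D=\Big(\frac{\sigma^2T}{nN}\Big)^{1/4}. \tag{3}
$$

Our contributions hold under the assumptions of Section 2, for $n\ge2$ and large $T$.

First, with unlimited feedback the minimax regret is of order

$$
\sigma n\sqrt{NT\,\Big[1+n\log\big(1+(D/\bar D)^{4/3}\big)\Big]}. \tag{4}
$$

Below the threshold both benefits survive: $O(n^2)$ initial answers give regret $O(\sqrt T)$. An optimizer of bounded speed can travel far beyond the threshold, and then no algorithm has regret $O(\sqrt T)$, although the users never change.

Second, above the threshold, $\Theta(n^2\log(D/\bar D))$ answers per user are necessary and sufficient to attain (4).

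Third, when only the speed is bounded, any fixed number of answers costs a power of $T$. We determine that power exactly in the limit of large dimension.

The reason is that answers given along the optimal trajectory reveal values, whereas good decisions need gradients. Many perturbations of the users' Hessians leave all those values unchanged. Their effect on the gradient grows as the optimizer moves away, so they must be measured again at each new scale.

**Literature survey.** Personalized optimization was introduced with Gaussian process models in [2]. For a static, strongly convex quadratic, Shamir [3] proved an $\Omega(n\sqrt T)$ regret bound. That paper also exploits the fact, used below, that distant queries give accurate gradients of a quadratic. The stronger bound $\Omega(n^{4/3}\sqrt T)$ of [4] concerns general Lipschitz convex losses. Contextual convex bandits with nonparametric dependence on the context are treated in [5]. Quadratic tracking with bandit feedback and switching costs is treated in [6].

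Problem (1) is also a linear bandit with order $n^2$ parameters. Optimistic methods [7] thus give a leading term $n^2\sqrt T$, up to logarithms. The closest precedent for our logarithm is due to Li, Wang and Zhou [8], who used geometrically scaled features to show that a factor $\sqrt{\log T}$ is necessary in linear bandits with changing action sets. We borrow the idea of geometric scales. Their bound does not transfer to (1), where every point is always available. Indeed, (4) is smaller than $n^2\sqrt{T\log T}$ by a factor $\sqrt n$.

Perturbations that are invisible under the optimal policy underlie the lower bound of [9] for adaptive control. Gaussian priors are used for bandit lower bounds in [10]. Our algorithms use leverage-based queries [11], random query times [12] and the RLS Lyapunov identity [13].

**Notation.** The standard basis is $e_1,\dots,e_n$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|x\|_G^2=x^\top Gx$. We write $\asymp$ for equality up to factors depending only on the condition number.

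## 2 Problem Assumptions

**Assumption 2.1.** The functions $V_i(\cdot;t)$ and $U_i(x)=\frac12x^\top P_ix+q_i^\top x+r_i$ are fixed before the first round. They are $\mu$-strongly convex with $L$-Lipschitz gradients, where $0<\mu<L$. The unit of length is chosen so that $\mu+L=1$.

**Assumption 2.2.** With the convention $x_\star(0)=0$, for $1\le t\le T$,

$$
\|x_\star(t)-x_\star(t-1)\|\le c_x,\qquad \|x_\star(t)\|\le D .
$$

The first condition is the drift bound of [1], imposed here on the true optimizer. For $D=c_xT$ the second condition is vacuous.

**Assumption 2.3.** In round $t$, agent $i$ chooses $x_{i,t}\in\mathbb R^n$ and may request the answer $U_i(x_{i,t})+\epsilon_{i,t}$. The noises are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$. Each user gives at most $M\in\mathbb N\cup\{\infty\}$ answers. Answers reach all agents within $\Delta$ rounds, for instance by flooding over a strongly connected digraph. The agents share a random seed, know $T$, $D$ and the other constants, and know $\sum_iV_i(\cdot;t)$ in round $t$.

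Let $R_T^\star(D,M)$ be the infimum over algorithms of the largest value of $\mathbb E R_T$ over these instances. Our lower bounds remain valid for a central planner that sees all answers at once and knows all future engineering costs.

**Remark 2.4.** The main metrics of [1] are the regret at the average decision $\bar x_t$ and the disagreement $C_t=\sum_i\|x_{i,t}-\bar x_t\|^2$. By smoothness, (2) is at most the former plus $\sum_tC_t$. Our algorithms have $C_t=0$. Hence all results also hold for that sum. We claim no lower bound for the regret at the average alone.

## 3 Optimal Regret under a Feedback Budget

Set $s=\sigma/\sqrt N$. Let $\bar V$ and $\bar U$ be the averages of the $V_i$ and of the $U_i$, and write $\nabla\bar U(x)=Px+q$.

### 3.1 Distributed Algorithm Description

All agents implement the same decision and average their users' answers. A *probe* with center $x$ and radius $\rho$ requests answers at the $2n$ points $x\pm\rho e_j$. Central differences give

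$$
g(x)=\nabla\bar U(x)+\nu,\qquad \nu\sim\mathcal N\Big(0,\frac{s^2}{2\rho^2}I\Big).
$$

Given estimates $\hat P,\hat q$, the *plug-in decision* $\hat x_t$ is a point with $\|\hat x_t\|\le D$ and

$$
\big(\nabla\bar V(\hat x_t;t)+\hat P\hat x_t+\hat q\big)^\top(x-\hat x_t)\ge0\qquad\text{whenever }\|x\|\le D. \tag{5}
$$

It exists by Brouwer's theorem, and ties are broken by a fixed rule.

For $D\ge\bar D$, the algorithm takes an integer $K\ge1$ and sets

$$
\lambda=(D/\bar D)^{2/(2K+1)},\qquad \rho^2=\bar D^2\lambda/\sqrt K. \tag{6}
$$

It estimates $A=[\,q\;\;\rho P\,]$, which satisfies $\nabla\bar U(x)=AX(x)$ for $X(x)=\operatorname{col}(1,x/\rho)$.

> **Algorithm 1: Event-Triggered Probing**
>
> **Initialization.** Probe at $0$ and at all $\pm\rho e_j$, then wait $\Delta$ rounds at $0$. Set $\hat q=g(0)$, $\rho\hat Pe_j=\frac12\big(g(\rho e_j)-g(-\rho e_j)\big)$ and $G=I_{n+1}$. Mark each round independently with probability $nK/T$, and keep only the first $2nK$ marks.
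>
> **Evolution.** In each round $t$ not occupied by an earlier probe or wait:
>
> 1. Compute $\hat x_t$, $X=X(\hat x_t)$ and $\ell_t=X^\top G^{-1}X$.
> 2. If $\ell_t\le\lambda^2$ and $t$ is unmarked, implement $\hat x_t$ and ask nothing.
> 3. Otherwise probe at $\hat x_t$, wait there for $\Delta$ rounds, and update
> $$G\leftarrow G+XX^\top,\qquad \hat A\leftarrow\hat A+\big(g(\hat x_t)-\hat AX\big)X^\top G^{-1}.$$

For $D<\bar D$, the agents run the initialization and then always implement $\hat x_t$. In this case $\rho^6=s^2TD^2/n$, and the probe at $0$ has radius $\rho_0=(s^2T)^{1/4}$.

### 3.2 Regret Analysis

For $k\in[1,\infty]$ and $u>0$, define

$$
\Phi(k,u)=\min_{K\in\mathbb N,\;1\le K\le k}\ \sqrt K\,u^{2/(2K+1)} .
$$

**Theorem 3.1.** Let Assumptions 2.1–2.3 hold and let $n\ge2$. There are an absolute constant $c>0$, a constant $C$ depending only on $L/\mu$, and $T_0=T_0(n,N,\sigma,\mu,c_x,\Delta)$ such that

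$$
c\Big[1+\sqrt n\,\Phi\Big(\frac{130M}{n^2},\frac D{\bar D}\Big)\Big]\le\frac{R_T^\star(D,M)}{\sigma n\sqrt{NT}}\le C\Big[1+\sqrt n\,\Phi\Big(\frac M{30n^2},\frac D{\bar D}\Big)\Big]
$$

for all $T\ge T_0$, $M\ge30n^2$ and $1\le D\le c_xT/(10n)$. The upper bound holds up to $D=c_xT$.

The proof is in Appendices A.2 and A.3. The next consequences are derived in Appendix A.4.

**Corollary 3.2.** Let Assumptions 2.1–2.3 hold, with $n\ge2$, $T$ large and $1\le D\le c_xT$.

(i) $R_T^\star(D,\infty)$ has the order (4). In particular,

$$
R_T^\star(c_xT,\infty)\asymp\sigma n^{3/2}\sqrt{NT\log T}.
$$

(ii) If $D\le\bar D$, the order (4) is attained with $O(n^2)$ answers per user. For $D<\bar D$ they are all given at the start.

(iii) If $D\ge e\bar D$, it is attained with $60n^2\log(D/\bar D)$ answers per user. If instead $30n^2\le M\le\varepsilon n^2\log(D/\bar D)$, the minimax regret is at least $c\,e^{c/\varepsilon}$ times (4), for an absolute constant $c>0$.

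Part (i) does not contradict [1]. It shows that a speed bound alone cannot replace the excitation hypothesis behind the $O(\sqrt T)$ learning term, whichever algorithm is used.

### 3.3 Exact Exponent for a Fixed Number of Answers

When $M$ does not grow with $T$, the constants $30$ and $130$ affect the power of $T$. A finer construction and a more economical algorithm close this gap in large dimension. Let $p=n(n+1)/2$ and

$$
\gamma(K)=\frac12+\frac{4a-1}{4K+2}.
$$

**Theorem 3.3.** Let Assumptions 2.1–2.3 hold with $D=c_xT^a$, where $a\in(1/4,1]$. Let $K\ge1$ be real, and let $T\to\infty$ with all other parameters fixed.

(i) Let $b\ge1$ be an integer such that $bK$ is an integer and $\beta=\lfloor n/b\rfloor\ge2$. If $M<(K+1)\,b^2\beta(\beta-1)/2$, then $R_T^\star=\Omega(T^{\gamma(K)})$.

(ii) If $M\ge p+n+1+K(\sqrt p+\sqrt n)^2$, then $R_T^\star=O(T^{\gamma(K)}\log^2T)$. For $K=1$, the condition $M\ge p+n+1$ suffices.

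(iii) Let $M=\lceil\alpha n^2/2\rceil$ with $\alpha>1$. As $n\to\infty$, both $\liminf_T$ and $\limsup_T$ of $\log R_T^\star/\log T$ converge to

$$
\frac12+\frac{4a-1}{\max\{6,\;4\alpha-2\}}. \tag{7}
$$

The proof is in Appendix A.5. The number $\alpha$ is asymptotically the number of answers per unknown parameter. By (7), raising it from just above one to two does not improve the limiting exponent. Every increase beyond two does.

### 3.4 Computational and Communication Complexity

Algorithm 1 stores a model of size $O(n^2)$ and updates it with $O(n^2)$ operations per probe. The RLS scheme of [1] uses $O(n^4)$ operations per answer. Apart from the engineering cost, each agent originates at most $M$ scalars. On the other hand, solving (5) is more demanding than one gradient step. The probes also have a radius that grows with $T$, so the upper bounds rely on (1) being unconstrained.

## 4 Illustrative Example

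Take $n=2$ and an optimizer moving along the first axis. Adding $\theta[x]_1[x]_2$ to a user's cost changes no answer on that axis. At distance $h$ from the origin, it changes the gradient by $\theta h$. It changes an answer given at a lateral offset $\delta$ by $\theta h\delta$, and that offset costs about $\delta^2$ in regret. So the precision needed on $\theta$ grows with $h$, but it becomes affordable only once the optimizer has arrived there.

If only the speed is bounded, then $a=1$ and formula (7) gives the following values.

| Answers per parameter $\alpha$ | $(1,2]$ | $3$ | $4$ | $5$ | $8$ | $\to\infty$ |
|---|---|---|---|---|---|---|
| Limiting regret exponent | $1$ | $4/5$ | $5/7$ | $2/3$ | $3/5$ | $1/2$ |

The timing of the answers matters too. If $D=c_xT$ and the users answer only during the first $\sqrt T$ rounds, the minimax regret is $\Omega(T)$ for every $n\ge2$. This is proved at the end of Appendix A.5.

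## 5 Conclusions

With a commonly known engineering cost, a quadratic user model can be learned once, at optimal regret, as long as the optimizer stays within a distance of order $T^{1/4}$. Beyond that distance, in dimension at least two, optimal regret requires about $n^2$ new answers per doubling of the range. We have not determined the leading constant in (4), nor the exact exponent for every finite pair $(n,M)$.

## A Appendix

Let $F_t=f(\cdot;t)/N$. It is $2\mu$-strongly convex and $2$-smooth, so

$$
\tfrac14\|\nabla F_t(x)\|^2\le F_t(x)-\min F_t\le\|x-x_\star(t)\|^2. \tag{8}
$$

Throughout, $T$ is large. Positive constants $c,C$ may change from line to line. They are absolute in A.2, depend only on $\mu$ in A.3, and may depend on all fixed parameters in A.5.

### A.1 Intermediate Results

The lemmas below are proved in A.6.

For the lower bounds, fix an algorithm and let $B$ be its worst-case value of $\mathbb ER_T/N$, assumed finite. Put $\zeta_{j,t}=\nabla F_t(x_{j,t})$ and $\tau=1/\log T$. We take

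$$
V_i(x;t)=\tfrac14\|x\|^2-z_t^\top x
$$

for a deterministic path $z_t$. The users are drawn independently from one of two priors.

*Static prior.* Here $z_t=0$, $P_i=I/2$ and $(q_i,r_i)\sim\mathcal N(0,\tau^2I)$. Let $\mathcal G$ be the event $\|N^{-1}\sum_iq_i\|\le\min\{1,c_x\}$.

*Moving prior.* Here $q_i=0$, $r_i=0$ and $P_i=I/2+E_i$. The symmetric matrix $E_i$ has density proportional to $\exp(-\|E_i\|_F^2/(2\tau^2))$. Let $\mathcal G$ be the event $\max_i\|E_i\|\le\frac12-\mu$. With $H=I+N^{-1}\sum_iE_i$,

$$
Hx_{j,t}=z_t+\zeta_{j,t}.
$$

On $\mathcal G$ we have $I/2\preceq H\preceq2I$ and $x_\star(t)=H^{-1}z_t$.

In the moving prior, the path is a list of *visits* to points of norm at most $D/2$. A visit to $z$ goes from $0$ to $z$ along the segment at speed at most $c_x/2$, rests there, and returns. Its travel time is at most $4\|z\|/c_x+2$. We will keep the total travel time below $T/2$. Each of $J$ visits then rests for $\lfloor T/(2J)\rfloor$ rounds, and $z_t=0$ afterwards.

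For both priors, $\Pr(\mathcal G)\to1$ and the instances in $\mathcal G$ satisfy Assumptions 2.1 and 2.2. Condition on the seed and on all answers before round $t$. The likelihood is a product of Gaussian factors, each involving one user. Hence the users' parameters remain independent and Gaussian. Let $\mathcal V_{i,t}(x)$ be the trace of the conditional covariance of $\nabla U_i(x)$.

**Lemma A.1.** For either prior, there is a realization in $\mathcal G$ on which

$$
\frac1N\sum_{j,t}\|\zeta_{j,t}\|^2\le32B,\qquad \frac1{N^3}\sum_{i,j,t}\mathcal V_{i,t}(x_{j,t})\le32B. \tag{9}
$$

All lower-bound arguments take place on this realization. Call agent $i$ *typical* if $\sum_t\|\zeta_{i,t}\|^2\le64B$. At least $N/2$ agents are typical.

For the moving prior, a *test matrix* is a symmetric $\Theta$ with $z_t^\top\Theta z_t=0$ for all $t$. Define

$$
Q_{i,t}(\Theta)=\frac{16}{\tau^2}\|\Theta\|_F^2+\frac1{\sigma^2}\sum_{t'}\Big(\zeta_{i,t'}^\top\Theta z_{t'}+\tfrac12\zeta_{i,t'}^\top\Theta\zeta_{i,t'}\Big)^2, \tag{10}
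$$

where $t'$ runs over the rounds before $t$ in which user $i$ answered. An answer *misses* $\Theta$ if its term in (10) vanishes. This is one linear condition on $\Theta$.

**Lemma A.2.** On $\mathcal G$, let $\Theta_1,\Theta_2,\dots$ be Frobenius-orthonormal test matrices, possibly depending on the whole realization. If $Q_{i,t}(\Theta)\le\pi\|\Theta\|_F^2$ on their span for some number $\pi>0$, then for every $j$,

$$
\mathcal V_{i,t}(x_{j,t})\ge\frac1{4\pi}\sum_l\|\Theta_l(z_t+\zeta_{j,t})\|^2 .
$$

In particular, $\mathcal V_{i,t}(x_{j,t})\ge\|\Theta(z_t+\zeta_{j,t})\|^2/(4Q_{i,t}(\Theta))$ for every test matrix $\Theta\neq0$.

**Lemma A.3.** Let $\lambda>1$ and $K\ge1$, and let $b$ and $bK$ be positive integers. There are vectors $w_j,\theta_j\in\mathbb R^b$, $j=1,\dots,bK$, with

$$
\|w_j\|\le\lambda^K,\qquad \|\theta_j\|\le1,\qquad \theta_j^\top w_j=\sqrt{\lambda^2-1},\qquad |\theta_j^\top w_l|\le1\quad(l<j).
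$$

For the upper bounds, write $\mathrm{err}(x)=(\hat P-P)x+\hat q-q$ for the current model error.

**Lemma A.4.** (i) We have $2\mu\|\hat x_t-x_\star(t)\|\le\|\mathrm{err}(\hat x_t)\|$. If $\|\hat P-P\|\le\mu$, then also $\mu\|\hat x_t-x_\star(t)\|\le\|\mathrm{err}(x_\star(t))\|$.

(ii) Let $\rho\to\infty$ and $\delta\to0$ as $T\to\infty$. Suppose that successive plug-in decisions, starting from $\hat x_0=0$, are computed a bounded number of rounds apart. Suppose that at each computation $\|\hat P-P\|\le\delta$ and $\|\mathrm{err}(x')\|\le\delta\rho$, where $x'$ is the preceding plug-in decision. Then all of them satisfy $\|\hat x_t-x_\star(t)\|\le2\delta\rho/\mu$.

### A.2 Proof of Theorem 3.1: Lower Bound

*Step 1: the static term.* Use the static prior, for which $x_\star$ is constant and $\zeta_{i,t}=x_{i,t}-x_\star$. Evaluate the posterior precision form of user $i$ at $(q,r)=(\theta,-\theta^\top x_\star)$. At all times it is at most $\theta^\top\Gamma_i\theta$, where

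$$
\Gamma_i=2\tau^{-2}I+\sigma^{-2}\sum_t\zeta_{i,t}\zeta_{i,t}^\top .
$$

For a Gaussian vector with precision form $Q$, a linear functional $\varphi$ has variance

$$
\max_{y\ne0}\ \varphi(y)^2/Q(y). \tag{11}
$$

Thus the posterior covariance of $q_i$ dominates $\Gamma_i^{-1}$, and $\mathcal V_{i,t}\ge n^2/\operatorname{tr}\Gamma_i$. Summing over typical agents in (9) gives

$$
32B\ge\frac{T}{2N}\cdot\frac{n^2}{2n\tau^{-2}+64B/\sigma^2}.
$$

Since $\tau^{-2}=\log^2T$, it follows that

$$
B\ge c\,sn\sqrt T. \tag{12}
$$

*Step 2: the path.* Put $u=D/\bar D$ and $d=n(n-1)/2\ge n^2/4$. Let $K_\circ$ be the least integer $K\ge1$ with $u^{2/(2K+1)}\le4$. Set

$$
K=\min\{K_\circ,\lceil32M/d\rceil\},\qquad \lambda=u^{2/(2K+1)},\qquad h_k=\tfrac12D\lambda^{k-K}.
$$

Then $K\le130M/n^2$ and $K=O(\log T)$. If $K\ge2$, the minimality of $K_\circ$ gives $\lambda\ge4^{3/5}>2$.

Use the moving prior with $K$ stages, where stage $k$ visits $h_ke_1,\dots,h_ke_n$. The travel time is at most $4nD/c_x+2nK\le T/2$. The symmetric matrices with zero diagonal form a $d$-dimensional space of test matrices.

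Let $h=h_{\lfloor K/2\rfloor+1}$. Since $h_1=\bar D\lambda^{3/2}/2$ and $h^2\ge2^{K-1}h_1^2$,

$$
h^2\ge c\,\bar D^2\lambda^3K^{3/2}. \tag{13}
$$

Also $h\ge1/2$, because $h=D/2$ if $K=1$ and $h\ge\bar D$ otherwise.

*Step 3: a poorly measured subspace.* Fix a typical agent $i$, and put

$$
Y_k=h_k^{-2}\sum_{t\text{ in stages }1,\dots,k}\|z_t\|^2\|\zeta_{i,t}\|^2,\qquad Y_0=0 .
$$

The radii grow geometrically, so $\sum_kY_k\le128B$. At most $K/8$ indices therefore have $Y_k>1024B/K$. We distinguish two cases.

- If $K=K_\circ$, call stage $k$ *good* when $k>K/2$ and $Y_k\le1024B/K$. In this case $\lambda\le4$.
- If $K<K_\circ$, call it good when $k>K/2$, $Y_{k-1}\le1024B/K$, and user $i$ gives at most $d/4$ answers in it. The last condition fails for at most $4M/d\le K/8$ stages.

In both cases at least $K/4$ stages are good. Fix one. Discard the $\lfloor d/4\rfloor$ answers of user $i$ with the largest $\|\zeta_{i,t}\|$, or all answers if there are fewer. In the second case, also discard the answers of stage $k$. The zero-diagonal symmetric matrices missed by all discarded answers form a subspace of dimension at least $d/2$.

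Each remaining answer has $\|\zeta_{i,t}\|^2\le256B/d$. Its linear functional in (10) has squared norm at most $2\|z_t\|^2\|\zeta_{i,t}\|^2+\frac12\|\zeta_{i,t}\|^4$. On the subspace above, the sum in (10) up to the end of stage $k$ thus has trace at most

$$
C\Big(\frac{h_k^2B}{\lambda^2K}+\frac{B^2}{d}\Big).
$$

At most $d/4$ eigenvalues exceed $4/d$ times the trace. Hence there is a subspace of dimension at least $d/4$ on which, throughout stage $k$,

$$
Q_{i,t}(\Theta)\le\pi_k\|\Theta\|_F^2,\qquad \pi_k=\frac C{d\sigma^2}\Big(\frac{h_k^2B}{\lambda^2K}+\frac{B^2}d\Big). \tag{14}
$$

The prior term $16\tau^{-2}$ has been absorbed by means of (12).

*Step 4: its cost.* Let $\Theta_l$ be an orthonormal basis of this subspace. Then

$$
\sum_l\sum_{m=1}^n\|\Theta_le_m\|^2\ge\frac d4,\qquad \sum_l\|\Theta_l\zeta\|^2\le n\|\zeta\|^2\quad\text{for all }\zeta .
$$

The second bound follows by completing the $\Theta_l$ to an orthonormal basis of $\mathbb R^{n\times n}$. Each visit rests for at least $T/(4nK)$ rounds. Using $\|y+y'\|^2\ge\frac12\|y\|^2-\|y'\|^2$ and (9), we obtain

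$$
\frac1N\sum_j\ \sum_{t\text{ at rest in stage }k}\ \sum_l\|\Theta_l(z_t+\zeta_{j,t})\|^2\ge\frac{nTh_k^2}{128K}-32nB. \tag{15}
$$

Suppose first that $B\le Th^2/(8192K)$. Then (15) is at least $nTh_k^2/(256K)$. Apply Lemma A.2, and sum in (9) over the typical agents and their good stages. This yields

$$
B\ge\frac{c\,nT}{N}\min_{k>K/2}\frac{h_k^2}{\pi_k}\ge\frac{c\,s^2n^3T}{B/(\lambda^2K)+B^2/(dh^2)} .
$$

Consequently

$$
B^2\ge c\,s^2n^3TK\lambda^2\qquad\text{or}\qquad B^3\ge c\,s^2n^5Th^2 .
$$

If $B>Th^2/(8192K)$, the second alternative holds anyway, since $h\ge1/2$ and $K=O(\log T)$. By (13) and $\bar D^2=s\sqrt{T/n}$, either alternative gives

$$
B\ge c\,sn^{3/2}\sqrt{KT}\,\lambda\ge c\,sn^{3/2}\sqrt T\;\Phi(130M/n^2,u).
$$

Combining this with (12) and multiplying by $N$ proves the lower bound. ∎

### A.3 Proof of Theorem 3.1: Upper Bound

All decisions have norm bounded by a polynomial in $T$. By (8), events of superpolynomially small probability contribute $o(1)$ to the regret. Put $u=D/\bar D$.

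*The case $u<1$.* The minimum defining $\Phi$ is attained at $K=1$. The initialization uses $2n(2n+1)$ answers and adds at most $C(n\rho_0^2+n^2\rho^2)$ to $R_T/N$. The entries of $\hat P-P$ are independent centered Gaussians of variance $s^2/(4\rho^4)=O(T^{-2/3})$. So $\|\hat P-P\|\le\mu$ outside a negligible event. The points $x_\star(t)$ are deterministic, and Lemma A.4(i) gives

$$
\frac{\mathbb ER_T}N\le C\Big(n\rho_0^2+n^2\rho^2+\frac{Tns^2}{\rho_0^2}+\frac{TD^2ns^2}{\rho^4}\Big)\le C\,sn\sqrt T\,\big(1+\sqrt n\,u^{2/3}\big).
$$

*The case $u\ge1$.* Integers $K>\max\{1,\lceil\log u\rceil\}$ improve the minimum in $\Phi$ by at most a factor $e$. We may therefore assume $K=O(\log T)$. It suffices to show that Algorithm 1 uses at most $30n^2K$ answers and satisfies $\mathbb ER_T/N\le Csn^{3/2}\sqrt{KT}\,\lambda$.

*Step 1: number of answers.* Suppose that $y(n+1)$ probes have been made after the initialization, with $y\ge3K$. All but $2nK$ of them multiply $\det G$ by more than $1+\lambda^2$. By (6), $\|X\|^2\le2\sqrt K\lambda^{2K}$. The determinant–trace inequality gives

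$$
(1+\lambda^2)^{y-2K}\le1+2y\sqrt K\lambda^{2K}.
$$

Since $\lambda\ge1$, this implies $2^{y-3K}\le3y\sqrt K$, and so $y<8K$. There are thus at most $12nK$ such probes. The number of answers is at most $2n(2n+1+12nK)\le30n^2K$.

*Step 2: estimation error.* Let $W=\operatorname{tr}\big((\hat A-A)G(\hat A-A)^\top\big)$. Consider a probe at $\hat x_t$ with noise $\nu$. By the Sherman–Morrison formula, it changes $W$ by

$$
\|\nu\|^2-\frac{\|\mathrm{err}(\hat x_t)-\nu\|^2}{1+\ell_t}, \tag{16}
$$

where the error is evaluated before the update.

Generate the noises $\nu_1,\dots,\nu_{12nK}$ of successive probes in advance. Let $\bar W$ be the initial value of $W$ plus $\sum_k\|\nu_k\|^2$. Then $W\le\bar W$ at all times, and $\bar W$ is independent of the marks. Each probe has fresh centered noise, so summing (16) gives

$$
\mathbb E\sum_{\text{probes}}\frac{\|\mathrm{err}(\hat x_t)\|^2}{1+\ell_t}\le\mathbb E\bar W\le\frac{14n^2Ks^2}{\rho^2}. \tag{17}
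$$

*Step 3: rounds without questions.* Call $t$ *covered* if $\hat x_t$ is computed and $\ell_t\le\lambda^2$. This does not depend on the mark of round $t$.

While fewer than $2nK$ marks have appeared, a covered round starts a probe with conditional probability $nK/T$. By (17), such rounds contribute at most $2\lambda^2T\,\mathbb E\bar W/(nK)$ to the expected sum of squared errors.

By Chebyshev's inequality, $2nK$ marks appear with probability at most $1/(nK)$. In that event we use $\|\mathrm{err}(\hat x_t)\|^2\le\ell_tW\le\lambda^2\bar W$ and the independence of $\bar W$ from the marks. Altogether,

$$
\mathbb E\sum_{t\text{ covered}}\|\mathrm{err}(\hat x_t)\|^2\le\frac{3\lambda^2T}{nK}\,\mathbb E\bar W\le\frac{42\lambda^2Tns^2}{\rho^2}.
$$

By Lemma A.4(i) and (8), the rounds that execute step 2 of the algorithm add at most $C\lambda^2Tns^2/\rho^2$ to $\mathbb ER_T/N$.

*Step 4: rounds with questions.* The variable $\rho^2\bar W/s^2$ is dominated by a chi-square variable with $O(\log T)$ degrees of freedom. It is at most $\sqrt T$ outside a negligible event. Since $\rho^2=s\lambda\sqrt{T/(nK)}$, we then have

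$$
\lambda\sqrt{\bar W}/\rho\le\delta:=\sqrt{nK}\,T^{-1/4}.
$$

As $G\succeq I$, this gives $\|\hat P-P\|\le\delta$. The preceding plug-in decision $x'$ was covered, was probed, or is $0$. In each case $\|X(x')\|_{G^{-1}}\le\lambda$, so $\|\mathrm{err}(x')\|\le\delta\rho$.

By Lemma A.4(ii), all plug-in decisions are within $o(\rho)$ of the optimizer. Each round with a question therefore costs at most $C\rho^2$, and each waiting round costs $o(\rho^2)$. Hence

$$
\frac{\mathbb ER_T}N\le C\Big(n^2K\rho^2+\frac{\lambda^2Tns^2}{\rho^2}\Big)\le C\,sn^{3/2}\sqrt{KT}\,\lambda .\qquad∎
$$

### A.4 Proof of Corollary 3.2

For $u\le1$ we have $\Phi(k,u)=u^{2/3}$ for all $k$. For $u\ge1$ and every $K$,

$$
Ku^{4/(2K+1)}\ge1+\tfrac43\log u,
$$

while $K=\max\{1,\lceil\log u\rceil\}$ makes the left side at most $e^2(1+\log u)$. Thus $\Phi(\infty,u)^2\asymp\log(1+u^{4/3})$.

Next suppose $K\le130M/n^2\le130\varepsilon\log u$. With $y=(\log u)/K$,

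$$
Ku^{4/(2K+1)}\ge(\log u)\,\frac{e^{4y/3}}{y}\ge(\log u)\,e^{1/(390\varepsilon)}.
$$

All claims now follow from Theorem 3.1 when $D\le c_xT/(10n)$. For larger $D$, use the lower bound at radius $c_xT/(10n)$. This changes $\log u$ by a factor $1+o(1)$. ∎

### A.5 Proof of Theorem 3.3

Redefine $\lambda$ and $\rho$ by

$$
\rho^2=\lambda\sqrt T,\qquad \lambda^K\rho=D .
$$

Then $\lambda\to\infty$, and $\rho^2$ is a constant multiple of $T^{\gamma(K)}$.

**Part (i).** We may assume $B\le\rho^2$. By (9), $\sum_{j,t}\|\zeta_{j,t}\|^2\le C\rho^2$ on the realization of Lemma A.1.

Divide the first $\beta b$ coordinates into $\beta$ blocks of size $b$, and put $d_b=b^2\beta(\beta-1)/2$. Use the moving prior with the following path. An *opening* visits $\eta\rho e_1,\dots,\eta\rho e_n$. Then, for $k=1,\dots,\beta-1$ in order, the path visits $\eta\rho w_1,\dots,\eta\rho w_{bK}$, with the vectors of Lemma A.3 placed in block $k$. The number of visits is constant. For a small constant $\eta\le1/2$, the path is admissible and each visit rests for at least $cT$ rounds.

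Observe that

$$
d_b+\sum_{k=1}^{\beta-1}bK\cdot b(\beta-k)=(K+1)d_b>M .
$$

So either user 1 gives fewer than $d_b$ answers in the opening, or fewer than $b(\beta-k)$ answers in some visit to a block $k$.

In the first case, consider the symmetric matrices supported on pairs of distinct blocks. They form a $d_b$-dimensional space of test matrices. One of them, with $\|\Theta\|_F=1$, is missed by all answers of user 1 in the opening. Then $Q_{1,t}(\Theta)=16\tau^{-2}$ throughout the opening, and some column of $\Theta$ has norm at least $n^{-1/2}$. Lemma A.2 and (9) give $B\ge c\tau^2(cT\rho^2-C\rho^2)$. This contradicts $B\le\rho^2$.

In the second case, let the visit be to $\eta\rho w_j$ in block $k$, and place $\theta_j$ in that block. For a unit vector $v$ supported on blocks $k+1,\dots,\beta$, the matrix

$$
\Theta=\theta_jv^\top+v\theta_j^\top
$$

is a test matrix with $\|\Theta\|\le1$. There are $b(\beta-k)$ free coordinates in $v$. We can therefore choose it so that all answers of user 1 in this visit miss $\Theta$.

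Before the visit, $\|\Theta z_t\|\le\rho$. In the opening this holds because $\|z_t\|\le\rho$. In earlier blocks $\Theta z_t=0$. In block $k$ it follows from $|\theta_j^\top w_l|\le1$. Hence, until the visit ends,

$$
Q_{1,t}(\Theta)\le C\Big(\tau^{-2}+\sum_{t'}\big(\rho^2\|\zeta_{1,t'}\|^2+\|\zeta_{1,t'}\|^4\big)\Big)\le C\rho^4 .
$$

During the rest period, for every agent $i$,

$$
\|\Theta(z_t+\zeta_{i,t})\|\ge\eta\rho\sqrt{\lambda^2-1}-C\rho\ge c\rho\lambda .
$$

Lemma A.2 and (9) give $B\ge cT\lambda^2/\rho^2=c\rho^2$, as claimed.

**Part (ii).** Use the coordinates $y=x/\rho$ and the symmetric matrix $Z=\rho^2P$. Fix $\varepsilon=\sqrt n/(\sqrt n+\sqrt p)$.

*The algorithm.* First request answers at the $p+n+1$ points $y=0$, $\pm e_j$ and $e_j+e_k$ for $j<k$. Interpolation gives initial estimates of $Z$ and $\rho q$. The estimate of $q$ is never changed.

For a unit vector $v$, put $\phi(v,y)=(vy^\top+yv^\top)/2$. Then

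$$
\bar U(\rho(y+v))-\bar U(\rho y)=\langle Z,\phi(v,y)\rangle+\tfrac12v^\top Zv+\rho q^\top v .
$$

Subtracting the initial estimates of the last two terms turns a difference of answers into a *measurement* of $\langle Z,\phi(v,y)\rangle$.

Let $\hat Z$ minimize the sum of squared measurement residuals plus the squared Frobenius distance to the initial estimate, and set $\hat P=\hat Z/\rho^2$. On the $p$-dimensional space of symmetric matrices, let $G=I+\sum\phi\otimes\phi$, summed over the measurements made. Define

$$
\omega(y)=\max_{\|v\|=1}\|\phi(v,y)\|_{G^{-1}} .
$$

This is a norm in $y$. It is at most $\|y\|$ and never increases with time.

In each free round, compute $\hat x_t$ and put $y=\hat x_t/\rho$. If $\omega(y)\le\lambda$, implement $\hat x_t$. Otherwise open a *session*. Request one answer at $y$. Then, while $\omega(y)>\lambda^{1-\varepsilon}$, request an answer at $y+v$ for a maximizing $v$ and update $G$. Wait $\Delta$ rounds at $\hat x_t$ after each session, and at $0$ after the initialization.

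*Number of answers.* Each measurement multiplies $\det G$ by at least $\lambda^{2(1-\varepsilon)}$. After $k$ measurements, $\det G\le(1+k\lambda^{2K})^p$. Since $\lambda\to\infty$, there are at most $pK/(1-\varepsilon)$ measurements. In particular, the number of sessions is bounded.

Let $y_1,\dots,y_k$ be the centers of the completed sessions, and put $S=I+\sum_ly_ly_l^\top$. Any $y$ is a linear combination of the $e_j$ and the $y_l$ with a coefficient vector of norm $\|y\|_{S^{-1}}$. All these vectors have $\omega\le\lambda^{1-\varepsilon}$, so

$$
\omega(y)\le C\lambda^{1-\varepsilon}\|y\|_{S^{-1}} .
$$

A new session therefore multiplies $\det S$ by at least $c\lambda^{2\varepsilon}$. As $\det S\le(1+k\lambda^{2K})^n$, there are at most $nK/\varepsilon$ sessions. The number of answers after the initialization is at most

$$
\frac{pK}{1-\varepsilon}+\frac{nK}\varepsilon=K(\sqrt p+\sqrt n)^2 .
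$$

If $K=1$, then $\omega(y)\le\|y\|\le\lambda$ always, and no session occurs.

*Regret.* Outside an event of superpolynomially small probability, all averaged noises are at most $\log T$ in absolute value. The initial estimates of $Z$ and $\rho q$, and all measurements, then have errors at most $C\log T$. The least squares objective at $Z$ is at most $C\log^2T$, and it exceeds its minimum by $\|\hat Z-Z\|_G^2$. Therefore

$$
\|\hat P-P\|\le\frac{C\log T}{\rho^2},\qquad \|\mathrm{err}(\rho y)\|\le\frac{C\,(1+\omega(y))\log T}{\rho}.
$$

Lemma A.4(ii) applies with $\delta=C\log T/\sqrt T$. So the boundedly many rounds spent asking or waiting cost $O(\rho^2)$. By Lemma A.4(i), the other rounds cost at most $CT\lambda^2\log^2T/\rho^2=C\rho^2\log^2T$ in total.

**Part (iii).** In (i), take $b=\lfloor\sqrt n\rfloor$, so that $d_b=(1-o(1))n^2/2$. Let $K$ be the least multiple of $1/b$ that is at least $1$ and exceeds $M/d_b-1$. In (ii), take

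$$
K=\max\Big\{1,\ \frac{M-p-n-1}{(\sqrt p+\sqrt n)^2}\Big\},
$$

which is allowed for large $n$ because $\alpha>1$. Both choices tend to $\max\{1,\alpha-1\}$, and (7) follows. ∎

**Early feedback only.** To prove the last claim of Section 4, assume $B\le T$. Use the moving prior with a single visit to $\eta Te_1$, for a small constant $\eta$, and take $\Theta=e_1e_2^\top+e_2e_1^\top$. All answers are given while $\|z_t\|\le c_x\sqrt T$, so (9) and (10) give $Q_{1,t}(\Theta)\le CT^2$. During the rest period, $\|\Theta(z_t+\zeta_{j,t})\|\ge cT$. Lemma A.2 and (9) give $B\ge cT$. ∎

### A.6 Proofs of the Intermediate Results

**Proof of Lemma A.1.** By (8), $\mathbb E\big[\mathbf 1_{\mathcal G}\,N^{-1}\sum_{j,t}\|\zeta_{j,t}\|^2\big]\le4B$.

Write $\mathbb E_t$ and $\Pr_t$ for conditioning on the seed and the answers before round $t$. The vector $\zeta=\zeta_{j,t}$ is conditionally Gaussian. Hence $\mathbb E_t\|\zeta\|^4\le3(\mathbb E_t\|\zeta\|^2)^2$, and the trace of its covariance is $N^{-2}\sum_i\mathcal V_{i,t}(x_{j,t})$. If $\Pr_t(\mathcal G^c)\le1/12$, the Cauchy–Schwarz inequality gives

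$$
\mathbb E_t\big[\mathbf 1_{\mathcal G}\|\zeta\|^2\big]\ge\tfrac12\,\mathbb E_t\|\zeta\|^2\ge\frac1{2N^2}\sum_i\mathcal V_{i,t}(x_{j,t}).
$$

So the second sum in (9), restricted to such rounds, has expectation at most $8B$. By Doob's maximal inequality, all rounds are of this kind with probability at least $1-12\Pr(\mathcal G^c)$. By Markov's inequality, $\mathcal G$ and (9) hold together with probability at least $1-\frac18-\frac14-13\Pr(\mathcal G^c)>0$. ∎

**Proof of Lemma A.2.** The posterior precision form of $E_i$ is

$$
E\mapsto\tau^{-2}\|E\|_F^2+\sigma^{-2}\sum_{t'}\big(\tfrac12x_{i,t'}^\top Ex_{i,t'}\big)^2 .
$$

Evaluate it at $E=H\Theta H$. Since $Hx_{i,t'}=z_{t'}+\zeta_{i,t'}$, $z_{t'}^\top\Theta z_{t'}=0$ and $\|H\|\le2$, the value is at most $Q_{i,t}(\Theta)$.

Formula (11) is a statement of linear algebra about the realized precision form, so any matrix may be substituted into it. For a linear functional $\varphi$, substitute $H\Theta H$ with $\Theta=\sum_l\varphi(H\Theta_lH)\,\Theta_l$. This shows that $\varphi(E_i)$ has posterior variance at least $\pi^{-1}\sum_l\varphi(H\Theta_lH)^2$. Sum over the coordinates of $E\mapsto Ex_{j,t}$, and use $H\succeq I/2$. ∎

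**Proof of Lemma A.3.** We use the converse interlacing theorem [14, Sec. 4.3]. Let $S$ be real symmetric with eigenvalues $\kappa_1\ge\dots\ge\kappa_b$. If $\kappa_1'\ge\kappa_1\ge\kappa_2'\ge\dots\ge\kappa_b'\ge\kappa_b$, then there is a real vector $w$ such that $S+ww^\top$ has eigenvalues $\kappa_1',\dots,\kappa_b'$.

For $0\le j\le bK$ and $1\le l\le b$, let $y_l(j)$ be the projection of $j-(l-1)K$ onto $[0,K]$. Then $\sum_ly_l(j)=j$ and $y_l(j-1)\le y_l(j)$. Because $K\ge1$, also $y_l(j)\le y_{l-1}(j-1)$ for $l\ge2$.

Starting from $S_0=I$, we can thus choose $w_j$ so that $S_j=S_{j-1}+w_jw_j^\top$ has the eigenvalues $\lambda^{2y_l(j)}$. It follows that $\|w_j\|^2\le\|S_j\|\le\lambda^{2K}$ and

$$
1+w_j^\top S_{j-1}^{-1}w_j=\det S_j/\det S_{j-1}=\lambda^2 .
$$

Set $\theta_j=S_{j-1}^{-1}w_j/\sqrt{\lambda^2-1}$. Then $\theta_j^\top w_j=\sqrt{\lambda^2-1}$, and

$$
\|\theta_j\|^2+\sum_{l<j}(\theta_j^\top w_l)^2=\theta_j^\top S_{j-1}\theta_j=1 .\qquad∎
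$$

**Proof of Lemma A.4.** Take $x=x_\star(t)$ in (5). By strong convexity,

$$
2\mu\|\hat x_t-x_\star(t)\|^2\le\nabla F_t(\hat x_t)^\top(\hat x_t-x_\star(t))\le\|\mathrm{err}(\hat x_t)\|\,\|\hat x_t-x_\star(t)\| .
$$

This is the first claim of (i). The second follows from

$$
\|\mathrm{err}(\hat x_t)\|\le\|\mathrm{err}(x_\star(t))\|+\|\hat P-P\|\,\|\hat x_t-x_\star(t)\| .
$$

For (ii), argue by induction, starting from $\hat x_0=x_\star(0)$. If the bound held for $x'$, then $\|x_\star(t)-x'\|\le2\delta\rho/\mu+O(1)\le\rho$. Hence $\|\mathrm{err}(x_\star(t))\|\le2\delta\rho$, and (i) gives the bound for $\hat x_t$. ∎
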